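# On Winsorized Poisson Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models for count data are often specified through their node-conditional distributions. Poisson conditionals allow only negative dependencies, and Winsorizing them at a level $R$ was proposed as a remedy. Yang, Ravikumar, Allen and Liu showed that for $R>3$ the remedy fails: no joint distribution with dependent variables has such conditionals. We give a simpler proof, which computes one odds ratio in two ways and expands one sum of squares. It uses no expansion into clique potentials, no structure theorem for exponential families, and no derivatives. It covers arbitrary parameter functions and interactions of every order, and it holds for all $R\ge 3$. An explicit example shows that this range is the best possible.

## 1 Introduction

A convenient way to model many count-valued variables is to say how each one behaves given all the others. Such a description defines a model only if some joint distribution has the prescribed conditionals. For Poisson conditionals, Besag [1] found the pairwise joint distribution, and observed that it is normalizable only when no edge weight is positive.

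Since the difficulty comes from large counts, one might hope to remove it by bounding them. One option is to condition a Poisson variable $Z$ on $Z\le R$, which gives a valid truncated model [2, 3]. Another, proposed by Kaiser and Cressie [4], is to replace $Z$ by the *Winsorized* variable $\min(Z,R)$. Yang, Ravikumar, Allen and Liu [3, Theorem 1] showed that this second option cannot describe dependent variables when $R>3$. We take this to be the main theorem of their paper. It is restated in the survey [5], and the proof in [3] is the only earlier one that we know of.

That proof follows the route of [1] and has four stages. It expands the log-probability into node and edge potentials, and then derives and equates two formulas for an edge potential. Next it appeals to [6, 7] for the linearity of the canonical parameter below $R$. Finally, it asserts that a correction term $\Psi$ is strictly convex, and counts its intersections with a line. The calculation is carried out for pairwise models, with higher-order interactions left to a remark.

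A separate line of work studies the compatibility of conditional distributions by comparing ratios of probabilities [8, 9, 10]. From it we borrow the classical observation that an odds ratio of a table can be computed from either its rows or its columns. Incompatibility also arises in causal discovery, where Mishra and Mitra [11] recently obtained sharp conditions on support sizes for a different pair of families, the ordered logit and the one-parameter exponential family.

Our contributions are as follows. (1) We give a short, self-contained proof of the theorem of [3], in which a sum of squares forces an odds ratio to equal one (Appendix B.1). (2) The same lines handle interactions of every order, as well as the additional case $R=3$. (3) We show that the conclusion fails for $R\le 2$. For completeness, we also record brief proofs of the other three theorems of [3].

## 2 Poisson Conditionals & Winsorization

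Fix a positive integer $R$. For $\lambda>0$, define

$$
f_k(\lambda)=\frac{\lambda^k}{k!}\quad(0\le k<R),\qquad\qquad f_R(\lambda)=\sum_{k\ge R}\frac{\lambda^k}{k!}. \tag{1}
$$

If $Z$ is Poisson with mean $\lambda$, then $\min(Z,R)$ takes the value $k$ with probability $e^{-\lambda}f_k(\lambda)$. This is the Winsorized Poisson distribution with *rate* $\lambda$.

Let $V=\{1,\dots,p\}$ with $p\ge2$, and let $X=(X_1,\dots,X_p)$ take values in $\{0,\dots,R\}^p$. Give each node $s$ an arbitrary *rate function* $\Lambda_s:\{0,\dots,R\}^{V\setminus s}\to(0,\infty)$, and consider the node-conditional distributions

$$
P(X_s=k\mid X_{V\setminus s}=x_{V\setminus s})\;\propto\; f_k\big(\Lambda_s(x_{V\setminus s})\big),\qquad 0\le k\le R. \tag{2}
$$

A joint distribution is *consistent* with (2) if (2) holds whenever the conditioning event has positive probability.

These are exactly the conditionals of [3]. With the canonical parameter $\eta=\log\lambda$, we have

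$$
f_k(e^\eta)=\exp\{\eta k-\log k!+\mathbb I(k=R)\Psi(\eta)\},\qquad \Psi(\eta)=\log\Big\{R!\,e^{-R\eta}\sum_{m\ge R}\frac{e^{m\eta}}{m!}\Big\},
$$

so the arbitrary function $E(X_{V\setminus s})$ of [3] is $\log\Lambda_s$.

### 2.1 Winsorization Forces Independence

Which rate functions admit a consistent joint distribution? The following theorem gives the complete answer.

**Theorem 1** (See [3] for $R>3$). *Suppose $R\ge3$. Then a joint distribution consistent with (2) exists if and only if every rate function $\Lambda_s$ is constant. In that case, $X_1,\dots,X_p$ are independent Winsorized Poisson variables.*

The statement printed in [3] omits the exception for constant rates. The exception is necessary, because independent Winsorized Poisson variables satisfy (2). It is also implicit in the proof given there, which selects two neighboring nodes with a nonzero edge weight. Theorem 1 therefore contains that result at full strength. For the rates $\Lambda_s=\exp(\theta_s+\sum_{t\neq s}\theta_{st}x_t)$, it says that every $\theta_{st}$ must vanish.

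### 2.2 Small Winsorization Levels

The proof of Theorem 1 needs the three values $0,1,2$ to lie below $R$. This requirement cannot be weakened.

**Proposition 1.** *Suppose $R\in\{1,2\}$. Then for every $p\ge2$ there is a joint distribution with node-conditionals of the form (2) under which $X_1$ and $X_2$ are dependent.*

## 3 Poisson Variants That Permit Dependence

In place of Winsorization, [3] proposes three models on a graph $G=(V,E)$. Its Theorems 2, 3 and 4 concern distributions of the form

$$
P(x)\;\propto\;\exp\Big\{\sum_{s\in V}\theta_sB(x_s)+\sum_{(s,t)\in E}\theta_{st}B(x_s)B(x_t)-\sum_{s\in V}C(x_s)\Big\}, \tag{3}
$$

where $B$ and $C$ are real-valued and each edge carries one weight $\theta_{st}=\theta_{ts}$. We collect these results below. Their proofs are routine, we claim no novelty for them, and Theorem 1 does not depend on them.

**Proposition 2** (See [3, Theorems 2–4]).

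*(a) Suppose $B(z)=z$, $C(z)=\log z!$, and the domain is $\{0,\dots,R\}^p$. Then (3) factors according to $G$, and it is the unique distribution whose node-conditionals are proportional to $\exp\{(\theta_s+\sum_{t\in\mathcal N(s)}\theta_{st}x_t)x_s-\log x_s!\}$, where $\mathcal N(s)$ is the neighborhood of $s$.*

*(b) Suppose $B(z)=z$ and $\theta_{st}>0$ for some edge. If (3) is normalizable on $\{0,1,\dots\}^p$, then $C(z)=\Omega(z^2)$.*

*(c) Suppose $B$ is bounded and $C(z)=\log z!$. Then (3) is normalizable on $\{0,1,\dots\}^p$ for all real parameters.*

Part (c) covers the sub-linear statistic of [3], which is constant for $z\ge R$ and hence bounded.

# Appendix

## A Discussion

The obstruction behind Theorem 1 is the one discovered in [3]: the cells below $R$ force the rates to form a geometric progression, as in Besag's model [1], and the pooled cell at $R$ cannot follow suit. The edge potential of [3] is the logarithm of an odds ratio. Our sum of squares is an algebraic counterpart of their convexity claim, since $\Psi''(\eta)$ is the variance of a Poisson variable with mean $e^\eta$ conditioned to be at least $R$. Expanding such a square is the standard argument for the equality case of the Cauchy–Schwarz inequality.

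The simplification is that we never solve for the potentials or the rate functions. A single identity, (4) below, replaces the first three stages of the earlier proof, including its appeal to [6, 7]. The one-line computation (5) replaces both the convexity of $\Psi$ and the count of intersections.

Moreover, [3] sets all but two variables to zero, which hides interactions such as $X_1X_2X_3$. We fix those variables at arbitrary values, so higher-order models need no separate argument.

## B Proofs

### B.1 Proof of Theorem 1

Let $P$ be consistent with (2). Every $f_k$ is positive, so changing one coordinate of a configuration of positive probability gives another such configuration. Hence $P>0$ everywhere.

Fix nodes $s\ne t$ and any values of the other variables. Let $P_{ij}$ be the probability of the resulting configuration with $X_s=i$ and $X_t=j$. Let $\lambda_i$ be the rate of $X_t$ when $X_s=i$, and let $\mu_j$ be the rate of $X_s$ when $X_t=j$.

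Since $f_0=1$, (2) gives $P_{ij}/P_{i0}=f_j(\lambda_i)$. For $i\le2<R$ it also gives $P_{ij}/P_{0j}=\mu_j^i/i!$. Therefore

$$
\frac{f_j(\lambda_i)}{f_j(\lambda_0)}=\frac{P_{ij}\,P_{00}}{P_{i0}\,P_{0j}}=\Big(\frac{\mu_j}{\mu_0}\Big)^{i},\qquad i=0,1,2,\quad 0\le j\le R. \tag{4}
$$

Put $q=\mu_1/\mu_0$ and $r=\mu_R/\mu_0$. Taking $j=1$ in (4) gives $\lambda_i=q^i\lambda_0$. Taking $j=R$ then gives $f_R(q^i\lambda_0)=r^if_R(\lambda_0)$ for $i=0,1,2$. Consequently,

$$
\sum_{k\ge R}\frac{\lambda_0^k}{k!}\,(q^k-r)^2=f_R(q^2\lambda_0)-2r\,f_R(q\lambda_0)+r^2f_R(\lambda_0)=0. \tag{5}
$$

Every term of the sum must vanish, so $q^R=r=q^{R+1}$, and $q=1$ because $q>0$. Thus $\lambda_1=\lambda_0$, and (4) with $i=1$ gives $\mu_j=\mu_0$ for all $j$.

We have shown that changing any one argument of $\Lambda_s$, at any configuration, leaves its value unchanged. So $\Lambda_s$ is constant, and by (2), $X_s$ is Winsorized Poisson and independent of $X_{V\setminus s}$. As this holds for every $s$, the variables are mutually independent.

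Conversely, if the rates are constant, the product of the corresponding Winsorized Poisson distributions satisfies (2). ∎

### B.2 Proof of Proposition 1

It suffices to treat $p=2$, since independent Winsorized Poisson variables can be appended.

For $R=1$, the odds $f_1(\lambda)/f_0(\lambda)=e^\lambda-1$ take every positive value. Hence every positive distribution on $\{0,1\}^2$, dependent or not, has conditionals of the form (2).

For $R=2$, put $a=f_2(1)$ and $b=f_2(2)$, and let $(P_{ij})$ be proportional to

$$
\begin{pmatrix}1&1&a\\ 1&2&b\\ a&b&a\,f_2(b/a)\end{pmatrix}.
$$

The rows are proportional to $(1,\lambda,f_2(\lambda))$ with $\lambda=1$, $2$ and $b/a$ respectively. The matrix is symmetric, so the same is true of the columns, and (2) holds. The first two rows are not proportional, so $X_1$ and $X_2$ are dependent. ∎

### B.3 Proof of Proposition 2

(a) The domain is finite, so (3) is normalizable, and it is a product of node and edge factors. Canceling the factors that do not involve $x_s$ gives the stated conditionals. For uniqueness we use Brook's argument [8]. Any distribution with these conditionals is positive, as in B.1. The conditionals determine $P(x)/P(y)$ when $x$ and $y$ differ in one coordinate, and hence for all $x$ and $y$. These ratios determine $P$.

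(b) The terms of the normalizing sum are bounded above. Setting $x_s=x_t=z$ and all other coordinates to zero gives $\theta_{st}z^2+(\theta_s+\theta_t)z-2C(z)\le K$ for a constant $K$. Hence $\liminf_{z\to\infty}C(z)/z^2\ge\theta_{st}/2>0$.

(c) The first two sums in the exponent of (3) together have a finite upper bound $M$. The normalizing sum is therefore at most $e^M\big(\sum_{z\ge0}1/z!\big)^p=e^{M+p}$. ∎
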